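\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem*{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Filters with Subquadratic Memory Cannot Asymptotically Beat Precomputed Gains for Poisson-Sampled Fast Oscillators and Random Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear stochastic system of dimension $n$ is observed at Poisson times, the optimal gain cannot be computed in advance, and the optimal filter stores about $n^2/2$ numbers. Ensemble filters are meant to avoid this cost. We determine the best accuracy that any filter can reach with $o(n^2)$ bits of memory. We treat two classes of single-output Gaussian systems, under uniform norm bounds and with mean sampling rate $O(n)$: systems with i.i.d.\ random sensors built from independent coordinates, and time-invariant banks of oscillators with sufficiently fast, rationally independent frequencies. To leading order in $n$, the best accuracy is given by the deterministic modified Riccati equation, and the linear filter with precomputed gain attains it. This holds on bounded horizons, and uniformly in time for uniformly stable and controllable systems. For the latter, the bound covers every noise-driven ensemble filter with $o(n/\log n)$ particles of polynomially bounded second moment, whatever its update rule. An example shows that the optimal filter can be more accurate by an arbitrarily large factor.
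\end{abstract}

\section{Introduction}

A recursive filter summarizes the past measurements in a state of fixed size, and for large models that size decides whether the filter can be used. The filter of Kalman and Bucy \cite{KB} carries a mean and a covariance matrix. If the measurement schedule is known in advance, the covariance can be computed offline, and only $n$ numbers depend on the data. If measurements arrive at random times, as they do over a network \cite{Sin}, the covariance is itself random, and $n(n+3)/2$ numbers are updated online.

Ensemble Kalman filters \cite{Eve} replace the covariance by $M$ simulated particles. Their accuracy over long horizons has been established in several linear settings \cite{DT,DNR}. Small ensembles are known to suffice under structural conditions such as low effective dimension or spatial localization \cite{MT,CSW}. These are guarantees for particular algorithms. They do not say what the best algorithm of a given size could do.

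For Poisson-sampled observations, Tanwani and Yufereva \cite{TY24} propose an ensemble filter because $Mn$ equations can be cheaper than a Riccati equation. They analyze the scalar case and ask about higher dimensions and broader classes of noise-driven particle filters. Their benchmark is a deterministic Riccati equation containing the sampling rate \cite{TY20}. They identify its solution with the expected optimal covariance, although in general it is only an upper bound. It is exactly the error covariance of a linear filter with precomputed gain, as for the modified Riccati equation of \cite{Sin}. This raises the question studied here: how much of the gap between that linear filter and the optimal one can be closed without quadratic memory?

For the two classes of systems in Section~\ref{sec:setup}, we show that the answer is none of it, to leading order. No filter with $o(n^2)$ bits improves on the deterministic equation. The filter may be nonlinear and randomized, and may use unlimited computation and read-only tables. The equation of \cite{TY20,TY24} is therefore the exact performance limit of subquadratic memory on these classes. In particular, for every fixed factor there are stable, controllable, time-invariant systems on which coming within that factor of the optimal error takes order $n^2$ bits. On the same systems, a noise-driven ensemble with polynomially bounded second moments needs order $n/\log n$ particles.

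The closest earlier results that we know are memory lower bounds for learning, initiated by Raz \cite{Raz}. Dagan, Kur and Shamir \cite{DKS} prove quadratic space bounds for streaming linear prediction. Sharan, Sidford and Valiant \cite{SSV} show that nearly noiseless Gaussian regression with subquadratic memory needs $\Omega(n\log\log(1/\epsilon))$ samples to reach accuracy $\epsilon$, whereas stochastic gradient descent uses $O(n\log(1/\epsilon))$. These bounds concern a static parameter and orders of magnitude. We obtain the exact asymptotic error for a moving state, at a fixed positive noise level. Optimal online learning curves have been computed in statistical physics within restricted families of update rules \cite{KC,Opp}. The high-dimensional optimal filter with random sensors is studied in \cite{VH}.

Our proof follows the conditional entropy of the state given the memory. Over each short time interval we draw many independent copies of the estimation error from its posterior law. Such replicas are a standard device in the statistical physics of inference \cite{ZK}. Here they are nearly independent of a small memory, but they reveal much about the recent sensors. This measures the information that the filter has to discard, and what remains matches the deterministic Riccati equation exactly.

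\section{Problem Setup}\label{sec:setup}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Logarithms are natural.

\subsection{System class}
The state evolves in $\R^n$, $n\ge2$, according to
\begin{equation}\label{eq:state}
dx_t=Ax_t\,dt+G\,d\omega_t,\qquad x_0\sim\cN(0,P_0),
\end{equation}
where $\omega$ is a standard Wiener process. Let $\cG_s=\int_0^s e^{Au}GG^\top e^{A^\top u}du$ be the controllability Gramian. The goal is to estimate $Wx_t$, for a given $n\times n$ matrix $W$ with $\|W\|\le1$.

\subsection{Measurement process}
At the points $\tau_k$ of a Poisson process of intensity $\lambda$, the filter receives the sample $(\tau_k,C_k,y_k)$, where $C_k$ is a row vector and
\[
y_k=C_kx_{\tau_k}+\nu_k,\qquad \nu_k\sim\cN(0,V).
\]
The initial state, the noises, the times and the random rows below are mutually independent.

\paragraph{Random sensors.} Here $C_k=n^{-1/2}\psi_k^\top H$, where $H\in\R^{n\times n}$ is fixed and the $\psi_k$ are i.i.d.\ copies of a vector $\psi\in\R^n$. The filter sees $\psi_k$. Throughout, $L\ge1$ is a constant independent of $n$.

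\begin{ass}\label{a1}
The numbers $\|A\|$, $\|G\|$, $\|H\|$, $\|P_0\|$, $\|P_0^{-1}\|$, $V$, $V^{-1}$ and $\lambda/n$ are at most $L$. The vector $\psi$ consists of independent blocks $\psi^j$ of dimension one or two. Each block is symmetric in law, has identity covariance, and satisfies $\E|\psi^j|^4\le L$.
\end{ass}

\paragraph{Oscillator banks.} These are time-invariant systems, with $C_k\equiv C$ as in \cite{TY24}, so the Poisson clock is the only random part of the measurement schedule. Take $N$ single-output systems $(A_j,G_j,H_j)$ of dimension $d$, rationally independent numbers $w_1,\dots,w_N$, and a speed $R>0$. Put $n=2dN$ and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The bank has the matrices
\[
A^R=\bigoplus_j\big(A_j\otimes I_2+Rw_j\,I_d\otimes J\big),\quad
G=\bigoplus_jG_j\otimes I_2,\quad
C=N^{-1/2}\big(H_j\otimes(1,0)\big)_{j\le N}.
\]
Thus $N$ signals are modulated on different carriers, and their sum is sampled.

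Let $O_t=\bigoplus_jI_d\otimes e^{Rw_jtJ}$. The rotated state $O_t^\top x_t$ solves \eqref{eq:state} with $A=A^0$ and a rotated Wiener process. It is observed through the row $n^{-1/2}\psi^\top H$, where
\[
\psi^j=\sqrt2(\cos\theta_j,\sin\theta_j)^\top,\qquad \theta_j=Rw_j\tau_k,\qquad H=\sqrt d\,\bigoplus_jH_j\otimes I_2 .
\]
We pad $H$ with zero rows and $\psi$ with further blocks. Replacing the $\theta_j$ by independent uniform phases gives the \emph{associated} random-sensor system. A bank is said to satisfy an assumption when its associated system does.

For long horizons we add uniform stability and controllability.

\begin{ass}\label{a2}
$\|e^{As}\|\le Le^{-s/L}$ for $s\ge0$, and $\cG_s\succeq L^{-1}s^LI$ for $0<s\le1$.
\end{ass}

\subsection{Optimal filter and precomputed gains}
The optimal filter is the Kalman filter along the realized samples. Its covariance $P_t$ is random. We compare it with the solution $\cP_t=\Phi_t(P_0)$ of
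\begin{equation}\label{eq:ric}
\dot\cP=A\cP+\cP A^\top+GG^\top-\Gamma(\cP),\qquad
\Gamma(P):=\lambda\,\E\frac{PC^\top CP}{CPC^\top+V},
\end{equation}
where the expectation is over the row $C$. For a bank, $A$ is $A^R$ and $C$ is constant, and \eqref{eq:ric} is the equation used in \cite{TY20,TY24}.

Consider a linear filter that follows $\dot{\hat x}=A\hat x$ between samples and jumps by $K(y_k-C_k\hat x)$, where $K$ is a deterministic function of $(\tau_k,C_k)$. The second moment $\Sigma$ of its error satisfies
\begin{equation}\label{eq:lin}
\dot\Sigma=A\Sigma+\Sigma A^\top+GG^\top+\lambda\,\E\big[(I-KC)\Sigma(I-KC)^\top+VKK^\top-\Sigma\big].
\end{equation}
Completing the square shows that $\Sigma_t\succeq\cP_t$ when $\Sigma_0=P_0$, with equality for the \emph{precomputed gain}
\begin{equation}\label{eq:gain}
K=\cP_tC^\top/(C\cP_tC^\top+V).
\end{equation}
Hence $\E P_t\preceq\cP_t$. Moreover $\Phi_t$ is monotone and concave, being a minimum of monotone affine maps.

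\section{Limited Memory and Ensemble Filters}

\subsection{Description of filters with limited memory}
Call the multiples of $1/n$ \emph{checkpoints}. On average, at most $L$ samples arrive between two consecutive checkpoints.

\begin{defn}
A \emph{$B$-bit filter} has a state $m_i\in\{0,1\}^B$ at each checkpoint $i/n$, with $m_0$ fixed. The state $m_i$ is an arbitrary measurable function of $i$, $m_{i-1}$, the samples in $((i-1)/n,i/n]$, and a random seed $U$ independent of everything else. The estimate $\hat z_t$ of $Wx_t$ at $t=i/n$ is a function of $(i,m_i,U)$.
\end{defn}

Memory is unrestricted between checkpoints, and the update functions may depend on the model in any way.

\subsection{Ensemble filters}
A \emph{noise-driven ensemble filter} has particles $S^1_t,\dots,S^M_t\in\R^n$, initialized independently of the signal and the samples. Between samples they follow
\[
dS_t^\ell=AS_t^\ell\,dt+G\,d\omega_t^\ell
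\]
with independent Wiener processes ($A^R$ replaces $A$ for a bank). At a sampling time, the ensemble is replaced by an arbitrary measurable function of itself, the sample and fresh randomness. The estimate $\hat z_t$ is any function of $t$ and the ensemble. The vanilla filter of \cite{TY24} has this form, and so do its variants with inflation, localization or learned updates. We require
\begin{equation}\label{eq:mom}
\E|S_t^\ell|^2\le n^L\qquad\text{for all }t\text{ and }\ell .
\end{equation}
Without some such bound, one very large particle could store all the data.

\subsection{Main results}
Put
\[
\delta:=\Big(\frac{B+n\log n}{n^2}\Big)^{1/4}.
\]

\begin{thm}\label{thm:main}
Consider a random-sensor system satisfying Assumption~\ref{a1}, and an integer $T\ge1$. There is $c=c(L,T)$ such that every $B$-bit filter satisfies
\begin{equation}\label{eq:main}
\E|Wx_T-\hat z_T|^2\ \ge\ \tr(W\cP_TW^\top)-c\,\delta n .
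\end{equation}
Conversely, some filter with at most $c\,n\log n$ bits has error at most $\tr(W\cP_TW^\top)+c$.
\end{thm}

The best error per coordinate is therefore asymptotically constant over the whole range $n\log n\ll B\ll n^2$.

\begin{thm}\label{thm:bank}
Consider an oscillator bank satisfying Assumption~\ref{a1}, and an integer $T\ge1$. There is $R_0$, depending on the bank and on $T$, such that \eqref{eq:main} holds for all $R\ge R_0$, all $B$ and all $B$-bit filters. Here $c=c(L,T)$, and $\cP$ solves \eqref{eq:ric} for the bank itself.
\end{thm}

\begin{thm}\label{thm:unif}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\epsilon>0$. There is $\gamma=\gamma(L,\epsilon)>0$ such that, if $B+n\log n\le\gamma n^2$, every $B$-bit filter satisfies
\begin{equation}\label{eq:unif}
\E|Wx_t-\hat z_t|^2\ \ge\ \tr(W\cP_tW^\top)-\epsilon n\qquad\text{for all integers }t\ge1 .
\end{equation}
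This holds for random sensors, and for banks with $R\ge R_0$, where $R_0$ depends on the bank and on $\epsilon$.
\end{thm}

\begin{cor}\label{cor:ens}
In the setting of Theorem~\ref{thm:unif}, there is $\gamma'=\gamma'(L,\epsilon)>0$ such that \eqref{eq:unif} holds for every noise-driven ensemble filter that satisfies \eqref{eq:mom} and has $M\le\gamma'n/\log n$ particles.
\end{cor}

The ensemble in Corollary~\ref{cor:ens} uses exact real arithmetic. Fast carriers are needed because they make a time stamp carry many relevant bits. With frequencies polynomial in $n$, a filter could record all $O(n)$ samples of a bounded horizon accurately with $O(\log n)$ bits each.

Streaming linear regression is the special case $A=G=0$, $H=P_0=W=I$, with Gaussian $\psi$. If $\lambda T=\alpha n$, then \eqref{eq:ric} gives $n^{-1}\tr\cP_T\to\sigma$, where
\[
\log(1/\sigma)+V(1/\sigma-1)=\alpha .
\]
For fixed $V>0$ and $\alpha$, Theorem~\ref{thm:main} says that this learning curve of optimally tuned stochastic gradient descent is optimal among all algorithms with $o(n^2)$ bits.

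\subsection{An academic example}
Let every channel of a bank be the cascade with transfer function $(s+1)^{-d}$. Thus $A_j$ is the upper Jordan block with eigenvalue $-1$, $G_j$ is the last basis vector, and $H_j$ is the first coordinate. Let $W$ be the projection on the $2N$ channel outputs, and set
\[
V=((d-1)!)^{-2},\qquad \lambda=\kappa n .
\]

\begin{prop}\label{prop:gap}
There are absolute constants $\kappa,c_0,d_0$ with the following property. For each $d\ge d_0$ one can choose $P_0$ so that Assumptions~\ref{a1} and~\ref{a2} hold with $L=L(d)$ and, for $N\ge N_0(d)$, all sufficiently large $R$ and all $t\ge1$,
\[
\tr(W\cP_tW^\top)\ge c_0^{-d}N,\qquad
\E\tr(WP_tW^\top)\le\frac{c_0^{\,d}N}{((d-1)!)^2}.
\]
\end{prop}

The proof is in Appendix~\ref{app:gap}. The ratio of the two bounds tends to infinity with $d$. Given any factor, we can therefore fix $d$ so that coming within that factor of the optimal error needs $\Omega(n^2)$ bits, or $\Omega(n/\log n)$ particles in Corollary~\ref{cor:ens}.

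\section{Lower Bounds on the Estimation Error}

We first treat random sensors. The information-theoretic and Poisson tools are collected in Appendix~\ref{app:tools}. Differential entropy is denoted by $h$ and mutual information by $I(\cdot\,;\cdot)$. Constants $c$, and those in $O(\cdot)$, depend only on $L$ and $T$. Constants $c_\rho$ may also depend on the number $\rho$ below. For matrices, $O(\cdot)$ refers to the operator norm.

The main step allows side information at the initial time.

\begin{prop}\label{prop:core}
Let Assumption~\ref{a1} hold, with the conditions on $x_0$ and $P_0$ replaced by the following. A $\sigma$-field $\cF_0$ contains $U$, and $(x_0,\cF_0)$ is independent of the later noises, times and sensors. An $\cF_0$-measurable vector $\bar x_0$ satisfies
\[
\E(x_0-\bar x_0)(x_0-\bar x_0)^\top=P_0,\qquad \rho I\preceq P_0\preceq LI,
\]
for some $\rho>0$. Let $D_0=\frac12\log\det(2\pi eP_0)-h(x_0\mid\cF_0)$. Then every $B$-bit filter, even one with an arbitrary $\cF_0$-measurable initial state, satisfies
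\[
\E|Wx_T-\hat z_T|^2\ge\tr(W\cP_TW^\top)-cD_0-c_\rho\delta n .
\]
\end{prop}

Assumption~\ref{a1} gives $\E(u^\top\psi)^4\le c|u|^4$ and $\E|\psi|^4\le cn^2$. Hence
\begin{equation}\label{eq:four}
\lambda\|\E\,C^\top C\|+\lambda\big\|\E\,|C|^2C^\top C\big\|\le c .
\end{equation}
Write $\Gamma(P)=P\cJ(P)P$, where $\cJ(P)=\lambda\E[C^\top C/(CPC^\top+V)]$. By \eqref{eq:four}, $\cJ$ is bounded and Lipschitz on the positive semidefinite cone. On $[0,T]$ we have $\cP_t\preceq cI$, and thus $\Gamma(\cP_t)\preceq c\cP_t$. It follows that
\begin{equation}\label{eq:low}
\cP_t\succeq e^{-ct}\big(e^{At}P_0e^{A^\top t}+\cG_t\big),
\end{equation}
so $\|\cP_t^{-1}\|\le c_\rho$.

The proposition is trivial unless $D_0<\infty$ and $\delta$ is below a small constant, so we assume both. Then $n$ is large and $\delta\ge n^{-1/4}$. Cut $[0,T]$ at checkpoints into at most $c/\delta$ intervals, each of length at most $\delta$. We consider one such interval $(t,t']$, of length $\Delta$, and write
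\[
\cP=\cP_t,\quad \cP'=\cP_{t'},\quad \cP^-=e^{A\Delta}\cP e^{A^\top\Delta}+\cG_\Delta,\quad \Gamma=\Gamma(\cP),
\]
\[
\sigma=\E\,C\cP C^\top=\frac1n\tr(H\cP H^\top),\qquad a=\E\frac{C\cP C^\top}{C\cP C^\top+V}.
\]
From \eqref{eq:ric} and $\tr(\cP^{-1}\Gamma)=\lambda a$ we get
\begin{equation}\label{eq:step}
\cP'=\cP^--\Delta\Gamma+O(\delta^2),\qquad
\log\det\cP'\le\log\det\cP^--\lambda\Delta a+c_\rho\delta^2n .
\end{equation}

\subsection{Evolution of a reference estimate}
We run an auxiliary estimate $\bar x$ alongside the given filter. Suppose that $\bar x_t$ has been defined, and put $e_s=x_s-e^{A(s-t)}\bar x_t$ for $s\in[t,t']$. With $K(C)=\cP C^\top/(C\cP C^\top+V)$, let
\[
b=\sum_kK(C_k)(C_ke_{\tau_k}+\nu_k),\qquad \bar x_{t'}=e^{A\Delta}\bar x_t+[b].
\]
Sums over $k$ run over the samples in $(t,t']$, and $[b]$ is $b$ rounded to the lattice $n^{-1}\mathbb Z^n$. The vector $b$ is a function of $\bar x_t$ and these samples. Let $e'=x_{t'}-\bar x_{t'}$, $\Sigma=\E e_te_t^\top$ and $\Sigma'=\E e'e'^\top$.

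\begin{lem}\label{lem:ref}
In every interval, $\Sigma=\cP+O(\delta)$ and $\Sigma'=\cP'+O(\delta)$. The Shannon entropy of $[b]$ is at most $cn\log n$, and
\begin{equation}\label{eq:insample}
\E\sum_k(C_ke')^2\le\lambda\Delta(Va+c\delta).
\end{equation}
\end{lem}

\begin{proof}
Let $\beta=\|\Sigma-\cP\|$. For $s,s'\in[t,t']$ we have $\E e_se_{s'}^\top=\cP+O(\beta+\delta)$. The path $(e_s)$ is independent of the times, sensors and measurement noises of the interval. Given this path, Campbell's formulas show that $b$ has mean and covariance
\[
\cP\cJ(\cP)\int_t^{t'}e_s\,ds,\qquad
\lambda\int_t^{t'}\E_C\big[KK^\top((Ce_s)^2+V)\big]ds .
\]
By \eqref{eq:four}, both $\E\,be_s^\top$ and $\E\,bb^\top$ equal $\Delta\Gamma+O(\delta\beta+\delta^2)$. The unrounded error $\tilde e=e_{t'}-b$ therefore satisfies
\[
\E\tilde e\tilde e^\top=\cP^--\Delta\Gamma+e^{A\Delta}(\Sigma-\cP)e^{A^\top\Delta}+O(\delta\beta+\delta^2).
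\]
Also $|e'-\tilde e|\le n^{-1/2}\le\delta^2$. With \eqref{eq:step} this gives $\|\Sigma'-\cP'\|\le(1+c\delta)\beta+c\delta^2$. Since $\beta=0$ initially, the first claim follows by iteration. The entropy bound follows from $\E|b|^2\le cn$ and (A1).

By the Mecke formula,
\[
\E\sum_k(C_k\tilde e)^2=\lambda\int_t^{t'}\E\big(C\tilde e-CK(C)(Ce_s+\nu)\big)^2ds,
\]
where $(C,\nu)$ is independent of $(\tilde e,e_s)$. All second moments and cross moments of $\tilde e$ and $e_s$ are $\cP+O(\delta)$. Put $p=C\cP C^\top$, so that $CK=p/(p+V)\in[0,1]$. Given $C$, the expected square equals
\[
(1-CK)^2p+(CK)^2V+O(\delta|C|^2)=\frac{Vp}{p+V}+O(\delta|C|^2).
\]
Finally, $(C_ke')^2\le(1+\delta)(C_k\tilde e)^2+(1+\delta^{-1})\delta^4|C_k|^2$. This proves \eqref{eq:insample}.
\end{proof}

\subsection{Evolution of the conditional entropy}
Let $\cF$ be generated by $\cF_0$ together with the filter states and reference estimates at all interval endpoints up to $t$. Define $\cF'$ likewise at $t'$. Let $\cH$ be generated by $\cF$ and all samples in $(t,t']$, so that $\cF\subset\cF'\subset\cH$. Put
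\[
D=\tfrac12\log\det(2\pi e\cP)-h(x_t\mid\cF),\qquad
D'=\tfrac12\log\det(2\pi e\cP')-h(x_{t'}\mid\cF').
\]
We assume inductively that $D$ is finite, and show that
\begin{equation}\label{eq:rec}
D'_+\le(1+c\delta)D_++c_\rho\delta^2n .
\end{equation}

We need the following lemma, proved in Appendix~\ref{app:lap}. For $X\in\R^{n\times q}$, define
\[
F(X)=-\log\E_C\exp\big(-|CX|^2/(2V)\big)\ge0 .
\]

\begin{lem}\label{lem:lap}
Let $\sqrt n\le q\le n$, $0\prec P\preceq cI$ and $\sigma_P=n^{-1}\tr(HPH^\top)$. There is a constant $c_1$ such that $\tilde F=\min(F,c_1q)$ has the following property. If the law of a random matrix $X\in\R^{n\times q}$ has finite relative entropy $\mathcal K$ with respect to $\cN(0,P)^{\otimes q}$, then
\[
\E\tilde F(X)\ge\frac q2\log\Big(1+\frac{\sigma_P}V\Big)+\frac{\E|HX|^2-qn\sigma_P}{2n(V+\sigma_P)}-\frac{c\,\mathcal K}n-cq\sqrt{\frac qn}.
\]
\end{lem}

\paragraph{Step 1: prediction.}
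We have
\begin{equation}\label{eq:kl}
\E\KL\big(\mathrm{law}(e_t\mid\cF)\,\|\,\cN(0,\cP)\big)=D+\tfrac12\tr\big(\cP^{-1}(\Sigma-\cP)\big).
\end{equation}
The channel $e_t\mapsto e_{t'}$ sends $\cN(0,\cP)$ to $\cN(0,\cP^-)$ and does not increase relative entropy. It changes the trace term by at most $c_\rho\delta^2n$, because $\Sigma-\cP=O(\delta)$ and $\|e^{A^\top\Delta}(\cP^-)^{-1}e^{A\Delta}-\cP^{-1}\|\le c_\rho\delta$. Thus
\begin{equation}\label{eq:pred}
h(x_{t'}\mid\cF)\ge\tfrac12\log\det(2\pi e\cP^-)-D-c_\rho\delta^2n .
\end{equation}

\paragraph{Step 2: information in the samples.}
Let $\Xi$ denote the times and sensors of the interval. It is independent of $\cF$ and the signal. Given $\Xi$, the residual $C_ke_{\tau_k}+\nu_k$ has second moment $C_k(\cP+O(\delta))C_k^\top+V$. Given also $\cF$ and the signal, the residuals are independent Gaussians of variance $V$. The Gaussian entropy bound and Jensen's inequality yield
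\begin{equation}\label{eq:full}
h(x_{t'}\mid\cF)-h(x_{t'}\mid\cH)\le\frac{\lambda\Delta}2\Big[\log\Big(1+\frac\sigma V\Big)+c\delta\Big].
\end{equation}
This bound is valid for unlimited memory. The next two steps replace the logarithm by $a$.

\paragraph{Step 3: replicas.}
Let $q=\lceil\delta^2n\rceil\ge\sqrt n$. Let the columns of $\be\in\R^{n\times q}$ be conditionally independent draws from the law of $e'$ given $\cH$. The $\sigma$-field $\cF'$ is obtained from $\cF$ by adding $[b]$ and one $B$-bit state. These have joint entropy at most $c(B+n\log n)=c\delta^4n^2$. By subadditivity,
\[
q\,h(x_{t'}\mid\cF')=q\,h(e'\mid\cF')\ge h(\be\mid\cF')\ge h(\be\mid\cF)-c\delta^4n^2 .
\]
Consequently,
\begin{equation}\label{eq:mem}
D'\le D^*+c\delta^2n,\qquad\text{where}\quad D^*:=\tfrac12\log\det(2\pi e\cP')-q^{-1}h(\be\mid\cF).
\end{equation}
This is the only place where the memory bound is used.

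Next, $h(\be\mid\cH)=q\,h(x_{t'}\mid\cH)$. Since $\Xi$ is independent of $\cF$, we also have $I(\be;\Xi\mid\cF)\ge I(\be;\Xi)$. Therefore
\begin{equation}\label{eq:rep}
h(\be\mid\cF)\ge q\,h(x_{t'}\mid\cH)+I(\be;\Xi).
\end{equation}
In particular, $D^*$ is finite.

\paragraph{Step 4: information about the sensors.}
Consider the test function
\[
f(\be,\Xi)=\sum_k\big(\tilde F(\be)-|C_k\be|^2/(2V)\big).
\]
For each fixed matrix $X$ we have $\E e^{f(X,\Xi)}\le1$, because $\tilde F\le F$. The Donsker--Varadhan inequality gives $I(\be;\Xi)\ge\E f(\be,\Xi)$. Each column of $\be$ has the same joint law with $\Xi$ as $e'$ has. The number of samples has mean and variance $\lambda\Delta$, and $0\le\tilde F\le c_1q$. Using \eqref{eq:insample}, we obtain
\[
I(\be;\Xi)\ge\lambda\Delta\,\E\tilde F(\be)-c_1q\sqrt{\lambda\Delta}-\frac q2\lambda\Delta(a+c\delta).
\]
Apply Lemma~\ref{lem:lap} with $X=\be$ and $P=\cP'$. Here $\sigma_P=\sigma+O(\delta)$, and $\E|H\be|^2=qn(\sigma_P+O(\delta))$ by Lemma~\ref{lem:ref}. Since $h(\be)\ge h(\be\mid\cF)$, we have $\mathcal K\le q(D^*+c_\rho\delta n)$. Also $\sqrt{q/n}\le2\delta$ and $\sqrt{\lambda\Delta}\le c\delta^2n$. It follows that
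\begin{equation}\label{eq:lost}
\frac1qI(\be;\Xi)\ge\frac{\lambda\Delta}2\Big[\log\Big(1+\frac\sigma V\Big)-a\Big]-c\delta D^*_+-c_\rho\delta^2n .
\end{equation}

Insert \eqref{eq:pred}, \eqref{eq:full} and \eqref{eq:lost} into \eqref{eq:rep}. The terms $\log(1+\sigma/V)$ cancel, leaving
\[
q^{-1}h(\be\mid\cF)\ge\tfrac12\log\det(2\pi e\cP^-)-\tfrac12\lambda\Delta a-D-c\delta D^*_+-c_\rho\delta^2n .
\]
By \eqref{eq:step}, this says that $D^*\le D+c\delta D^*_++c_\rho\delta^2n$. Since $\delta$ is small, \eqref{eq:mem} now gives \eqref{eq:rec}.

\subsection{Bounded horizons}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Iterating \eqref{eq:rec} over the $c/\delta$ intervals gives $D\le cD_0+c_\rho\delta n$ at time $T$. Let $\cF$ and $\Sigma$ now refer to time $T$, and put $\mu=\E[x_T-\bar x_T\mid\cF]$. By \eqref{eq:kl} and (A3), $\E|\mu|^2\le cD_0+c_\rho\delta n$. The estimate $\hat z_T$ is $\cF$-measurable, so
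\[
\E|Wx_T-\hat z_T|^2\ge\tr(W\Sigma W^\top)-\E|W\mu|^2 .
\]
Lemma~\ref{lem:ref} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound take $\cF_0=\sigma(U)$, $\bar x_0=0$ and $\rho=1/L$, so that $D_0=0$.

For the converse, run the linear filter with gain \eqref{eq:gain} and round it to $n^{-3}\mathbb Z^n$ at each checkpoint. By \eqref{eq:lin} and \eqref{eq:four}, the error dynamics amplify a perturbation by at most a factor $c$ in mean square. The $nT$ rounding errors thus contribute at most $cn^{-3/2}$ in $L^2$. If a coordinate ever exceeds $n^3$ in absolute value at a checkpoint, output zero. This has probability at most $cn^{-4}$, and it adds at most $c$ to the error by the Cauchy--Schwarz inequality. The resulting filter uses $O(n\log n)$ bits.
\end{proof}

\subsection{Time-invariant systems}
We work with the rotated state, for which the weight $W$ becomes $WO_t$. In this and the next subsection, $\cP^R$ and $\Phi^R$ refer to the bank, while $\cP$ and $\Phi$ refer to its associated system.

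The matrix $O_t^\top\cP^R_tO_t$ is bounded on $[0,T]$. It solves a smooth equation that is quasi-periodic in $Rt$ and whose average is \eqref{eq:ric} for the associated system. The averaging theorem \cite[Chapter~4]{SVM} gives
\begin{equation}\label{eq:avg}
\sup_{t\le T}\|\cP^R_t-O_t\cP_tO_t^\top\|\to0\qquad(R\to\infty).
\end{equation}

For an integer $t_0\ge0$, the \emph{hybrid system} is the bank in which the samples after $t_0$ have independent uniform phases, revealed to the filter.

\begin{lem}\label{lem:hyb}
Fix the bank apart from $R$, an integer $T$, a bound on the covariance of $x_{t_0}$, and $\eta>0$. There is $R_0$, independent of $t_0$, with the following property. For $R\ge R_0$, every filter for the bank can be simulated in the hybrid system with the same memory, so that the joint laws of the rotated state and the estimate at time $t_0+T$ are within $\eta$ in total variation.
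\end{lem}

\begin{proof}
Cut each interval between checkpoints into $\ell$ equal cells. Let $\tau'$ be uniform on a cell. By rational independence, each nontrivial Fourier coefficient of the law of $(Rw_j\tau')_j$ on the torus tends to zero as $R\to\infty$, uniformly over the cells. So $\tau'$ can be coupled with a uniform phase vector $\theta$ in such a way that the distance from $(Rw_j\tau')_j$ to $\theta$ tends to zero in probability.

Given a hybrid sample with time $\tau_k$, phase vector $\theta^{(k)}$ and value $y_k$, draw $\tau_k'$ in the cell of $\tau_k$ from the conditional law given $\theta=\theta^{(k)}$. Feed the pairs $(\tau'_k,y_k)$ to the filter. No extra memory is needed at checkpoints.

The $\tau'_k$ form a Poisson process of intensity $\lambda$ independent of the signal. Given the signal and all times and phases, the vector $(y_k)$ is Gaussian with covariance $VI$, and so is the vector of true bank samples at the times $\tau'_k$. The rotated signal is continuous and its law does not depend on $R$. Hence the difference of the two means tends to zero in probability as $R\to\infty$ and then $\ell\to\infty$. The total variation distance tends to zero as well, uniformly over filters.
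\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bank}]
We may assume that the error of the filter is at most $cn$. Apply Lemma~\ref{lem:hyb} with $t_0=0$ and $\eta=1/n$, and then (A5). This gives a $B$-bit filter for the associated system whose error is larger by at most $c\sqrt n\le c\delta n$. Now use Theorem~\ref{thm:main} and \eqref{eq:avg}.
\end{proof}

\subsection{Long horizons and ensemble filters}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
We first show that \eqref{eq:ric} forgets its initial value. Put $Q_k=\Phi_k(0)$. By Assumption~\ref{a2} and \eqref{eq:low}, there is $\Lambda_0=\Lambda_0(L)>1$ such that $Q_1\succeq\Lambda_0^{-1}I$ and $Q_k,\cP_s\preceq\Lambda_0I$ for all $k$ and $s$. If $P\preceq\alpha Q_k$ with $\alpha\ge1$, monotonicity and concavity give
\[
\Phi_1(P)\preceq\alpha Q_{k+1}-(\alpha-1)Q_1\preceq\big(1+(\alpha-1)(1-\Lambda_0^{-2})\big)Q_{k+1}.
\]
Starting from $\cP_s\preceq\Lambda_0^2Q_1$, we obtain
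\begin{equation}\label{eq:forget}
Q_T\preceq\cP_t\preceq\big(1+\Lambda_0^2(1-\Lambda_0^{-2})^{T-1}\big)Q_T,\qquad t\ge T .
\end{equation}
For a bank with $R$ large, the same argument applies to $\Phi^R$, since \eqref{eq:avg} with $P_0=0$ bounds $\Phi_1^R(0)$ from below. Also $Q_T$ commutes with every $O_t$, because the associated equation is invariant under these rotations. Combining \eqref{eq:avg} and \eqref{eq:forget} gives
\begin{equation}\label{eq:avg2}
\sup_{t\ge0}\|\cP^R_t-O_t\cP_tO_t^\top\|\to0\qquad(R\to\infty).
\end{equation}

Fix $T=T(L,\epsilon)$ such that $\|\cP_t-Q_T\|\le\epsilon/4$ for $t\ge T$. Times $t\le T$ are covered by Theorems~\ref{thm:main} and~\ref{thm:bank}. For $t>T$ put $t_0=t-T\ge1$, and consider a random-sensor or hybrid system. Reveal $\bar x_{t_0}=x_{t_0}+\sqrt\rho\,\zeta$, where $\zeta$ is an independent standard Gaussian vector and $\rho\le1$. Let $\cF_0$ be generated by $U$, $\bar x_{t_0}$ and the samples $\mathcal Y$ up to $t_0$. Proposition~\ref{prop:core} applies on $[t_0,t]$ with initial matrix $\rho I$ and $D_0=I(\zeta;\cF_0)$.

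For $0<s\le1$, the vector $\zeta$ is independent of $(\mathcal Y,x_{t_0-s})$. Hence
\[
D_0\le h(\bar x_{t_0}\mid\mathcal Y,x_{t_0-s})-h(x_{t_0}\mid\mathcal Y,x_{t_0-s})
\le\tfrac12\log\det(I+\rho\,\cG_s^{-1})+csn .
\]
The last term bounds the information in the samples of $(t_0-s,t_0]$, as in \eqref{eq:full}. By Assumption~\ref{a2}, $D_0\le n(L\rho s^{-L}+cs)$. Since $\Phi_T(\rho I)\succeq Q_T$, the error at time $t$ is at least
\[
\tr(WQ_TW^\top)-cn(L\rho s^{-L}+s)-c_\rho\gamma^{1/4}n .
\]
Choose $s$, then $\rho$, then $\gamma$, so that the subtracted terms total at most $\epsilon n/4$. This proves the theorem for random sensors. For banks, use Lemma~\ref{lem:hyb} with $\eta=1/n$, then (A5) and \eqref{eq:avg2}. The extra loss $c\sqrt n$ is at most $\epsilon n/4$, because a small $\gamma$ forces $n$ to be large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ens}]
The preceding proof uses the memory bound only at the checkpoints of the last $T$ time units. At those before $t$, round the particles to $n^{-p}\mathbb Z^n$ and clip their coordinates to $[-n^p,n^p]$, where $p=p(L)$ is large. We couple the modified ensemble with the original one. Note that $M\le n$.

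By \eqref{eq:mom}, the probability that the original ensemble needs clipping at one of these checkpoints is at most $Tn^{2+L-2p}$. The probability that a sample arrives within time $n^{-3}$ after one of them is at most $LT/n$. Otherwise, at time $n^{-3}$ after a checkpoint where they agreed, the two ensembles are conditionally Gaussian with common covariance $I_M\otimes\cG_{n^{-3}}$, and their means differ by at most $cn^{1-p}$. (For a bank, $\|e^{A^Rs}\|$ and the Gramian do not depend on $R$.) By Assumption~\ref{a2}, they can be made equal again with probability at least $1-cn^{1-p+3L/2}$.

Thus the two estimates at time $t$ agree with probability at least $1-c/n$. At the last checkpoint, store the estimate truncated as in (A5) and rounded. The modified filter uses $cMn\log n$ bits at the relevant checkpoints. If the original error is at most $cn$, which we may assume, the new error exceeds it by at most $c\sqrt n$. Theorem~\ref{thm:unif} with $\epsilon/2$ gives the claim for small $\gamma'$.
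\end{proof}

\section{Conclusions}
For the random-sensor systems and fast oscillator banks considered here, the modified Riccati equation gives, to leading order, the best accuracy available with subquadratic memory. On these systems a small noise-driven ensemble with polynomially bounded moments cannot improve on precomputed gains, although the optimal filter can do so by an arbitrarily large factor.

This does not conflict with the success of small ensembles on systems with localized sensors or low effective dimension. It shows that stability, controllability and a high mean sampling rate are not enough by themselves. The exponent $1/4$ in $\delta$ is probably not optimal. The best accuracy with $\gamma n^2$ bits, for fixed $\gamma$, remains open.

\appendix

\section{Tools for Analysis}\label{app:tools}

\begin{itemize}
\item[(A1)] \emph{Entropy bounds} \cite{CT}. A vector with second moment $\Sigma$ has differential entropy at most $\frac12\log\det(2\pi e\Sigma)$. An integer-valued variable $Z$ has Shannon entropy at most $\frac12\log(2\pi e(\E Z^2+\frac1{12}))$. Conditioning on a discrete variable lowers differential entropy by at most the Shannon entropy of that variable.

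\item[(A2)] \emph{Donsker--Varadhan inequality.} If $f(X,Y)$ is integrable and $\E e^{f(x,Y)}\le1$ for every fixed $x$, then $I(X;Y)\ge\E f(X,Y)$.

\item[(A3)] \emph{Talagrand's inequality} \cite{Tal}. If the law of $X$ has relative entropy $\mathcal K$ with respect to $\cN(0,P)$, there is a coupling with $X_0\sim\cN(0,P)$ such that $\E|X-X_0|^2\le2\|P\|\mathcal K$. In particular, $|\E X|^2\le2\|P\|\mathcal K$.

\item[(A4)] \emph{Campbell and Mecke formulas} \cite{LP}. Let $\Xi$ be a Poisson process with finite intensity measure $\mu$. For square integrable $g$, the sum $\sum_{\xi\in\Xi}g(\xi)$ has mean $\int g\,d\mu$ and covariance $\int gg^\top d\mu$. For $g\ge0$, we have $\E\sum_{\xi\in\Xi}g(\xi,\Xi)=\int\E\,g(\xi,\Xi\cup\{\xi\})\,\mu(d\xi)$.

\item[(A5)] \emph{Truncation.} Let $z$ and $z'$ have the same centered Gaussian law on $\R^n$, with covariance at most $cI$. Suppose that $\E|z-\hat z|^2\le cn$, and that $(z,\hat z)$ and $(z',\hat z')$ are within $\eta$ in total variation. Let $\pi$ be the projection on the ball of radius $c'\sqrt n$, with $c'$ large. Then
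\[
\E|z'-\pi\hat z'|^2\le\E|z-\hat z|^2+c(\sqrt n+n\sqrt\eta).
\]
Indeed, $|z-\pi\hat z|\le|z-\hat z|+|z-\pi z|$, and $\E|z-\pi z|^2\le1$ by Gaussian concentration. Couple the two pairs optimally. Where they differ, bound the squared error by $(|z'|+c'\sqrt n)^2$ and use the Cauchy--Schwarz inequality.
\end{itemize}

\section{Proof of Lemma~\ref{lem:lap}}\label{app:lap}

Write $\sigma=\sigma_P$ and $\eta=q/n$. Choose $c_1\ge\frac12\log(2+\sigma/V)$. Then choose $c_2$ such that a standard Gaussian vector $g$ of dimension at most $q$ satisfies $\Pr(|g|^2>c_2q)\le e^{-c_1q}$.

\paragraph{The characteristic function.}
Split $u\in\R^n$ into blocks $u^j$ like those of $\psi$, and set $\Lambda(u)=\sum_j\min(|u^j|^2,|u^j|^4)$. The function $\sqrt\Lambda$ is $2$-Lipschitz. By symmetry, the characteristic function of $\psi^j$ lies between $1-|u^j|^2/2$ and $1-|u^j|^2/2+L|u^j|^4/24$. We use this when $|u^j|\le1$, and the bound $1$ otherwise. This gives
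\begin{equation}\label{eq:char}
|\E e^{iu^\top\psi}|\le\exp\big(-\tfrac12|u|^2+L\Lambda(u)\big).
\end{equation}

\paragraph{A Gaussian approximation.}
By (A3), we can write $Z:=HX=Z_0+Y$, where $Z_0$ has independent $\cN(0,HPH^\top)$ columns and $\E|Y|^2\le c\mathcal K$. We claim that, on an event $\mathcal A$ of probability at least $1-3e^{-q}$,
\begin{equation}\label{eq:good}
\|n^{-1}Z_0^\top Z_0-\sigma I\|\le c\sqrt\eta,\qquad
\sup_{|g|^2\le c_2q}\Lambda\big(Z_0g/\sqrt{nV}\big)\le cq\sqrt\eta .
\end{equation}
The first bound follows from Bernstein's inequality for $|Z_0v|^2$ and a $1/4$-net of the unit sphere of $\R^q$; see \cite[Section~4.6]{Ver}. It implies $\|Z_0\|\le c\sqrt n$.

For the second, fix $g$ in the ball. The vector $u=Z_0g/\sqrt{nV}$ is Gaussian with covariance at most $c\eta I$, so $\E\Lambda(u)\le cn\eta^2=c\eta q$. By Gaussian concentration, $\sqrt{\Lambda(u)}\le c\sqrt\eta(\sqrt q+s)$ with probability at least $1-e^{-s^2/2}$. Take a net of the ball with mesh $\sqrt{c_2q\eta}$ and at most $(3/\sqrt\eta)^q$ points, and put $s^2=2q(1+\log(3/\sqrt\eta))$. Passing from the net to the ball changes $\sqrt\Lambda$ by at most $c\sqrt{\eta q}$. The supremum is therefore at most $cq\eta\log(3/\eta)\le cq\sqrt\eta$.

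\paragraph{A pointwise bound.}
Let $\Pi$ be the projection of $\R^q$ on the span of the right singular vectors of $Y$ with singular value at most $c_3\sqrt n$. The small constant $c_3$ is fixed below. The codimension $q_0$ of its range is at most $|Y|^2/(c_3^2n)$. Let $g$ be standard Gaussian on this range. Then
\[
e^{-F(X)}\le\E_\psi\exp\Big(-\frac{|\Pi Z^\top\psi|^2}{2nV}\Big)=\E_g\E_\psi\exp\Big(\frac{i\,\psi^\top Zg}{\sqrt{nV}}\Big).
\]
Write $Zg/\sqrt{nV}=u_0+v$ according to $Z=Z_0+Y$. We have $|u_0+v|^2\ge|u_0|^2+2u_0^\top v$ and $\Lambda(u_0+v)\le2\Lambda(u_0)+8|v|^2$. On $\mathcal A$ and for $|g|^2\le c_2q$, \eqref{eq:char} and \eqref{eq:good} bound the modulus of the inner expectation by
\[
\exp\Big(-\tfrac12g^\top\big(\tfrac\sigma VI+\Theta\big)g+cq\sqrt\eta\Big),\qquad
\Theta=\frac{\Pi(Z_0^\top Y+Y^\top Z_0-16LY^\top Y)\Pi}{nV}.
\]
Choose $c_3$ so that $\|\Theta\|\le1/2$ on $\mathcal A$. Put $\ell=\frac12\log\det((1+\sigma/V)I+\Theta)$, with the determinant taken on the range of $\Pi$. Then $\ell\le c_1q$. Integrating in $g$ gives $e^{-F}\le e^{-\ell+cq\sqrt\eta}+e^{-c_1q}$. Since $q\sqrt\eta\ge1$, we conclude that $\tilde F\ge\ell-cq\sqrt\eta$ on $\mathcal A$.

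On $\mathcal A$ we also have $|\Theta|^2\le c|Y|^2/n$ and
\[
|\langle Z_0(I-\Pi),Y\rangle|\le c\sqrt{nq_0}\,|Y|\le c|Y|^2 .
\]
Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
\begin{equation}\label{eq:pt}
\tilde F(X)\ge\frac q2\log\Big(1+\frac\sigma V\Big)+\frac{\langle Z_0,Y\rangle}{n(V+\sigma)}-\frac{c|Y|^2}n-cq\sqrt\eta\qquad\text{on }\mathcal A .
\end{equation}

\paragraph{Taking expectations.}
The right side of \eqref{eq:pt} is always at most $c(q+|Z_0|^2/n)$, and $\tilde F\ge0$. The complement of $\mathcal A$ therefore costs at most $cqe^{-q/2}\le cq\sqrt\eta$ in expectation. Finally,
\[
2\,\E\langle Z_0,Y\rangle=\E|HX|^2-qn\sigma-\E|Y|^2 .
\]
Together with $\E|Y|^2\le c\mathcal K$, this proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

We first treat the associated system. It consists of $2N$ copies of the cascade, and $C=(2N)^{-1/2}\psi^\top W$ once the outputs are listed first.

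\paragraph{The deterministic equation.}
Let $\Pi_r\succ0$ be the steady-state Kalman--Bucy covariance of one cascade observed in white noise of intensity $r$. By the Yovits--Jackson formula \cite{YJ}, its output variance is
\[
\sigma_r=\frac r{2\pi}\int_\R\log\Big(1+\frac1{r(1+\xi^2)^d}\Big)d\xi .
\]
The function $(\sigma_r+V)/r$ decreases continuously from $\infty$ to $0$, so some $r$ satisfies $\sigma_r+V=\kappa d\,r$. Since $\lambda/(2N)=\kappa d$, the matrix $P_0=\bigoplus_j\Pi_r\otimes I_2$ is an equilibrium of \eqref{eq:ric}. With this choice, both assumptions hold with $L$ depending only on $d$ and $\kappa$.

Restricting the integral to $[-1,1]$ gives $\kappa d\ge\pi^{-1}\log(2^{-d}/r)$. For $\kappa\ge1$ it follows that $\sigma_r\ge(2e^{\pi\kappa})^{-d}-V$. Now $\tr(W\cP_tW^\top)=2N\sigma_r$, and $V$ decays faster than any exponential in $d$. This proves the first bound for large $d$, and \eqref{eq:avg2} transfers it to the bank.

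\paragraph{The optimal filter.}
We estimate $x_{t-1}$ by least squares from the samples in $(t-1,t]$, and use the small-ball method of \cite{KM}. Put $s_k=\tau_k-t+1$ and $z_v(s)=We^{As}v$. Then
\[
y_k=(2N)^{-1/2}\psi_k^\top z_{x_{t-1}}(s_k)+\nu'_k .
\]
The process noise after time $t-1$ adds variance at most $\int_0^1(s^{d-1}/(d-1)!)^2ds\le V$ to each output. Hence $\nu'_k$ has variance at most $2V$.

For each $v$, the function $e^sz_v(s)$ is a vector polynomial of degree less than $d$. Remez's inequality states that a real polynomial $p$ satisfies $\max_{[0,1]}|p|\le(4/|E|)^{\deg p}\sup_E|p|$ for measurable $E\subset[0,1]$. Applied to the component along $z_v(1)$, it shows that $|z_v(s)|\ge8^{-d}|z_v(1)|$ on a subset of $[0,1]$ of measure at least $1/2$. Since $\E(\psi^\top z)^4\le3|z|^4$, the Paley--Zygmund inequality gives, for $s$ uniform on $[0,1]$,
\[
\Pr\big(|\psi^\top z_v(s)|\ge\tfrac12\,8^{-d}|z_v(1)|\big)\ge\tfrac3{32}.
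\]
These events are unions of two half-spaces in the regressor $e^{A^\top s}W^\top\psi\in\R^n$, so they form a class of VC dimension $O(n)$. Take $\kappa$ to be a large absolute constant. By the Vapnik--Chervonenkis inequality \cite[Section~8.3]{Ver}, the following event $\mathcal B$ has probability tending to one as $N\to\infty$: there are at least $\kappa n/2$ samples, and for every $v$ at least $1/16$ of them satisfy the displayed inequality. On $\mathcal B$,
\[
\frac1{2N}\sum_k\big(\psi_k^\top z_v(s_k)\big)^2\ge\frac{\kappa n}{256N}\,64^{-d}|z_v(1)|^2\qquad\text{for all }v .
\]
When $v$ is the least squares error, the left side is at most $\sum_k(\nu_k')^2$, whose mean is at most $2V\kappa n$. Thus $\E[|z_v(1)|^2\mathbf 1_{\mathcal B}]\le512\cdot64^dVN$. The unpredicted process noise in $Wx_t$ has mean square at most $2NV$. Off $\mathcal B$ we use the estimate zero, which costs $o(N)$ because $\mathcal B$ is independent of the signal. This proves the second bound for the associated system.

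The argument holds for any prior covariance of $x_{t-1}$ bounded by $c_dI$. For the bank, the optimal error is at most the error obtained from the prior $c_dI$ and the samples in $(t-1,t]$ alone. Given the times and phases, that error is a bounded continuous function of them. By the coupling in Lemma~\ref{lem:hyb}, its expectation converges as $R\to\infty$, uniformly in $t$, to the value for the associated system. Enlarging $c_0$ completes the proof. \qed

\end{document}
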